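# Retention Aware Caching Without Prediction or Coding: A Polylogarithmic Guarantee for Undirected Networks with Finite Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider retention aware caching in a multi-hop network with $N$ nodes and $M$ read-only files of equal size. Each link costs the same in both directions, and each cache has its own capacity and per-slot rent. We ask how much can be saved by predicting the requests and by coding the content. We give a randomized online policy that handles only whole files and uses no forecast. On every request sequence fixed in advance, its expected cost is within a factor $O(\log N\,\log(2\Delta)\,\log^2(NM))$ of the best policy that knows the entire sequence and uses arbitrary codes, up to an additive term independent of the sequence. Here $\Delta$ is the ratio of the largest to the smallest distance. Both policies have exactly the same cache capacities. To our knowledge, a polylogarithmic guarantee on general networks previously required enlarged caches, even against uncoded policies. We also show that coding alone saves at most a factor $O(\log N\log(NM))$, again up to an additive term.**

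## I. Introduction

A cache network pays both for moving content and for keeping it. Shukla and Abouzeid [1] combined these costs in the problem of proactive retention aware caching. They analyzed large caches behind one multicast hop with known request probabilities, gave a heuristic for finite caches, and named multi-hop networks as the next problem. The follow-up work [2] adds multi-path routing, again with guarantees for uncapacitated caches.

Two tools promise further savings. The first is prediction, on which proactive caching rests. The second is coding. On a one-way broadcast link, coded caching can save a factor proportional to the number of users [3]. In undirected networks, coding is now known to beat routing [4], by as much as a logarithmic factor for unicast sessions [5]. A cache network can also code across time, because a node may retain any function of what it has seen. We bound the combined value of these two tools for every undirected topology, every choice of capacities and rents, and every request sequence.

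The closest earlier work concerns distributed paging, introduced in [6]. A logarithmic competitive ratio is known when all distances are equal [7]. For general networks, Awerbuch, Bartal and Fiat [8] obtain a polylogarithmic ratio by giving the online algorithm polylogarithmically larger caches. Their model also allows writes, which ours does not. Hierarchical networks with enlarged caches are studied in [9], and a single rented cache in [10]. All of these works compare with an uncoded optimum. Information-theoretic results for large networks, such as [11], [12], concern caches whose contents stay fixed during delivery.

Our approach describes a policy by the number of distinct files that each cluster of nodes may hold. We call these numbers a *budget*. The entropies of a coded policy form a budget, every budget can be realized with whole files, and good budgets can be found online.

We borrow the tree embeddings of [13], [14], randomized marking [15], and the balanced rounding of [16]. The lifted polytope in Section V, the preservation of sortedness and the map $\sigma$ come from the $k$-server algorithm of Bubeck, Cohen, Lee, Lee and Mądry [17]. We use projection steps as in [18]. Our costs can push a resource either into or out of any subtree, which requires a new movement bound. A related allocation problem on stars is treated in [19].

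Summary of Contributions:

1) We prove a converse for arbitrary coded policies that rewrite their caches over time (see Theorem 3).
2) We realize any sequence of budgets with whole files and no extra capacity (see Theorem 4). This bounds the gain from coding (see Theorem 2).
3) We choose the budgets online (see Theorem 5). This gives our main result, a policy without prediction or coding that competes with policies that have both (see Theorem 1).

## II. System model and preliminaries

### A. System Model

The network is a connected undirected graph on a set $V$ of $N\ge2$ nodes. Each link has a positive cost per unit of data, equal in both directions. Let $d$ be the shortest-path distance. We scale all costs so that the smallest distance is $1$, and we denote the largest by $\Delta$.

The files $W_1,\dots,W_M$ are independent uniform bit strings of a common length, which is our unit of size and entropy. Node $v$ has an integer capacity $0\le B_v\le M$ and a rent $\alpha_v\ge0$. One node, the server, has capacity $M$ and rent $0$, and always holds the library. We make the following assumptions.

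- *Requests*: In slot $t=1,\dots,T$, node $v$ requests a set $R_v(t)\subseteq[M]$. The sequence is arbitrary but does not depend on the policy's random choices.
- *Service*: Nodes exchange messages during the slot, and each node must recover its requested files exactly. Working memory within a slot is free, so files can be relayed and multicast.
- *Storage cost*: At the end of the slot, node $v$ retains data $Z_v(t)$ of size at most $B_v$ and pays $\alpha_v$ per unit retained.
- *Download cost*: Each message costs its size times the cost of its link.

Linear rent also covers the convex retention costs $g$ of [1] when content may be rewritten. Since $g(0)=0$, we have $g(y)\ge y\,g(1)$, and renewing in every slot attains this value.

### B. Problem formulation and main results

In a *coded policy*, each message and each $Z_v(t)$ is an arbitrary function of the node's previous cache and of what it has received in the slot. The functions, the schedule and the sizes may depend on the entire request sequence, but not on the file contents. The initial caches are arbitrary and free. A *whole-file policy* stores and forwards unmodified files, and starts with all caches empty except the server's.

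Put $L=NM$. Constants in $O(\cdot)$ are absolute. The symbol $c_0$ denotes a quantity depending only on $N,M,\Delta$, and may change from line to line.

**Theorem 1.** *There is a randomized online whole-file policy, which always respects the capacities, such that for every request sequence and every coded policy $\Pi$,*
$$\mathbb E[\text{total cost}]\le O(\log N\,\log(2\Delta)\,\log^2L)\cdot\text{total cost}(\Pi)+c_0 .$$

**Theorem 2.** *For every coded policy $\Pi$ there is a randomized whole-file policy, which always respects the capacities, with the following properties on every request sequence.*

1) *Its expected occupancy at each node after each slot is at most that of $\Pi$.*
2) *Its expected download cost is at most $O(\log N\log L)$ times that of $\Pi$, plus $c_0$.*
3) *In slot $t$ it needs to know only the requests and the coding operations of $\Pi$ up to slot $t$.*

Remark: Taking expectations extends both theorems to any request process that is independent of the policy's random choices. Some loss in Theorem 1 is necessary: one cache of size $M-1$ with uniformly random requests already forces a ratio $\Omega(\log M)$, as in [15]. Our policies are centralized, and we make no claim about their running time. The one-way multicast link of [1], [3] is outside our model.

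### C. Clusters, budgets and accounts

We use the theorem of Fakcharoenphol, Rao and Talwar [14], keeping every sixth level of their decomposition. It gives random nested partitions of $V$ at levels $0,\dots,D$, where $1\le D=O(\log(2\Delta))$. Level $0$ consists of singletons, level $D$ is $\{V\}$, and each part at level $\ell$ has diameter at most $64^\ell$. For all nodes $u,v$,
$$\mathbb E\sum_{\ell}64^\ell\,\mathbf 1\{u,v\text{ are separated at level }\ell\}\le O(\log N)\,d(u,v).\tag{1}$$

The parts, called *clusters*, form a tree with root $V$. A cluster $C$ at level $\ell$ has weight $w_C=64^\ell$ and capacity $B_C=\sum_{v\in C}B_v$. We write $C\prec P$ when $C$ is a child of $P$. A *window* $I$ is an interval of slots, and $R_C(I)$ is the set of files requested in $C$ during $I$.

A *budget* is a nonnegative real vector $h=(h_C)$ with $h_V=M$, $h_v\le B_v$ and
$$\delta_P:=\sum_{C\prec P}h_C-h_P\ge0$$
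for every non-leaf $P$. We require $\delta_P=0$ if $P$ has one child. Intuitively, $C$ may hold $h_C$ distinct files, and the children of $P$ may spend $\delta_P$ places on duplicates.

We track these two uses of space with *accounts*. Account $a$ has at most $L$ elements, request sets $Q_a(t)$, a size function $f_a$, a budget $b_a$ and a weight $w_a$.

- Each non-root cluster $C$ has an account $C$. Its elements are the files, its requests are $R_C(t)$, and $f(S)=|S|$. Its budget is $h_C$ and its weight is $w_C$.
- Each non-leaf cluster $P$ has an account $P^*$. Its elements are the pairs $(C,m)$ with $C\prec P$, and such a pair is requested when $m\in R_C(t)$. Here $f(S)$ is $|S|$ minus the number of distinct files in $S$. Its budget is $\delta_P$ and its weight is $w_P/64$.

Let $Q_a(I)$ be the set of elements requested during $I$, and put $n_a(I)=f_a(Q_a(I))$. This integer is nondecreasing in $I$. For a sequence $b(0),\dots,b(T)$, define
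$$\operatorname{Var}(b)=\sum_t|b(t)-b(t-1)|,\qquad X_a(b)=\max_{\mathcal I}\sum_{[s,t]\in\mathcal I}\big(n_a([s,t])-b(t)\big)^+,$$
where $\mathcal I$ ranges over families of disjoint windows. A budget sequence $h$ has the two costs
$$\Gamma(h)=\sum_a w_a\big(X_a(b_a)+\operatorname{Var}(b_a)\big),\qquad \rho(h)=\sum_{t\ge1}\sum_v\alpha_vh_v(t).$$

We will use the following observation twice.

**Phase rule.** Cut time into phases by ending the current phase $J$ in slot $t$ as soon as $n_a(J)>\theta_t$, for given thresholds $\theta_t$. Then every window $[s,t]$ with $n_a([s,t])>\theta_t$ contains the end of a phase. Otherwise the current phase would contain $[s,t]$ and would end at $t$.

Budgets can also be written additively. Give each cluster $P$ with at least two children an extra child $P^*$, and extend $P^*$ by a path down to level $0$. The resulting tree $\mathcal T$ has fewer than $2N$ leaves, and its nodes at level $\ell$ have weight $64^\ell$. Put $k_C=B_C-h_C$, and put $k_u=\delta_P$ along the path from $P^*$.

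Budgets then correspond exactly to *allocations*. These are the nonnegative vectors $k$ on $\mathcal T$ in which each parent is the sum of its children, $k_C\le B_C$, and the root has value $K=B_V-M$. Their movement satisfies
$$\operatorname{Mov}(k):=\sum_uw_u\operatorname{Var}(k_u)\le2\Gamma(h).\tag{2}$$

## III. Analytical results for coded policies

**Theorem 3.** *For a coded policy $\Pi$, let $Z_C(t)=(Z_v(t))_{v\in C}$ and $h_C(t)=H(Z_C(t))$. Then $h$ is a budget sequence, $h_v(t)$ is at most the size of $Z_v(t)$, and*
$$\mathbb E\,\Gamma(h)\le O(\log N)\cdot\text{download cost}(\Pi)+c_0,$$
*where the expectation is over the clusters.*

*Proof.* The budget conditions hold because entropy is subadditive, entropy is at most size, and the server holds the library.

Let $\phi_C(I)$ be the total size of the messages entering $C$ during $I$, and let $\phi_C=\phi_C([1,T])$. Everything computed in $C$ during $I=[s,t]$ is a function of $Z_C(s-1)$ and these messages. Hence $h_C$ rises in each slot by at most the inflow, so
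$$\operatorname{Var}(h_C)\le2\phi_C+M.\tag{3}$$

Write $Z_C=Z_C(s-1)$, and let $W^C$ be the collection of files in $R_C(I)$. Decodability gives $H(W^C\mid Z_C)\le\phi_C(I)$. Therefore
$$n_C(I)\le h_C(s-1)+\phi_C(I).\tag{4}$$
For a non-leaf $P$,
$$H(Z_P)\le H(W^P)+\sum_{C\prec P}H(Z_C\mid W^C)\le|R_P(I)|+\sum_{C\prec P}\big(H(Z_C)-|R_C(I)|+\phi_C(I)\big).$$
Since $n_{P^*}(I)=\sum_{C\prec P}|R_C(I)|-|R_P(I)|$, this says
$$n_{P^*}(I)\le\delta_P(s-1)+\sum_{C\prec P}\phi_C(I).\tag{5}$$

Summing (4) and (5) over disjoint windows gives
$$X_C(h_C)\le\phi_C+\operatorname{Var}(h_C),\qquad X_{P^*}(\delta_P)\le\sum_{C\prec P}\phi_C+\operatorname{Var}(\delta_P).$$
Moreover, $h_V$ is constant and
$$\operatorname{Var}(\delta_P)\le\operatorname{Var}(h_P)+\sum_{C\prec P}\operatorname{Var}(h_C).\tag{6}$$
With (3), we obtain $\Gamma(h)\le O(\sum_Cw_C\phi_C)+c_0$. A message enters one cluster at each level that separates the ends of its link, so (1) completes the proof. ■

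## IV. Analytical results for whole-file policies

We now fix the clusters and show that the costs $\Gamma$ and $\rho$ can nearly be attained without coding.

**Theorem 4.** *Let a budget sequence $h$ be revealed slot by slot along with the requests. There is a randomized online whole-file policy that respects the capacities, retains at most $h_v(t)$ files in expectation at each non-server node $v$, and has expected download cost at most $O(\log L)\,\Gamma(h)+c_0$.*

We may assume that $h_C(0)=M$ for clusters containing the server and $h_C(0)=0$ otherwise, since this changes $\Gamma$ by at most $c_0$. We first round the budgets, then fill each account, and finally fill the caches.

### A. A rounding algorithm

A *rounding* of a real number $z$ is a random variable with mean $z$ and values in $\{\lfloor z\rfloor,\lceil z\rceil\}$. The first lemma adapts the balancing argument of [16].

**Lemma 1.** *A sequence of allocations $k$ with integral $k(0)$ can be converted online into integral allocations $\hat k$ such that each $\hat k_u(t)$ is a rounding of $k_u(t)$ and $\mathbb E\operatorname{Mov}(\hat k)\le17\operatorname{Mov}(k)$.*

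*Proof.* In each slot we work down from the root, extending a finite probability space as needed. Consider one node. Let $z,z'$ be the old and new vectors of its children's values, and let $A$ be the old rounded vector. Let $\Sigma,\Sigma'$ be the node's own old and new rounded values. Put
$$\kappa=\|z'-z\|_1+2\,\mathbb E|\Sigma'-\Sigma|,\qquad\Psi(A')=\sum_i\mathbb E\operatorname{dist}\big(A'_i,[\lfloor z'_i\rfloor,\lceil z'_i\rceil]\big).$$
Consider the random integer vectors $A'$ with sum $\Sigma'$, mean $z'$ and entries in a sufficiently large finite range. Choose one that minimizes $\mathbb E\|A'-A\|_1+5\Psi(A')$.

*The minimum is at most $11\kappa$.* Add $\Sigma'-\Sigma$ to the first entry of $A$. The mean now needs a correction $r$ whose entries sum to zero. Add the vector with entries
$$\lfloor r_1+\dots+r_i+\omega\rfloor-\lfloor r_1+\dots+r_{i-1}+\omega\rfloor,$$
where $\omega$ is uniform on $[0,1)$. This vector has sum zero, mean $r$ and expected norm $\|r\|_1$. The resulting candidate is within expected distance $\kappa$ of $A$. The distance functions in $\Psi$ are affine between consecutive integers, so $\Psi(A)\le\|z'-z\|_1$. Hence the candidate has $\Psi\le2\kappa$.

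*The minimizer has $\Psi=0$.* Suppose that $A'_i>\lceil z'_i\rceil$ in some outcome; the other case is symmetric. Then $A'_i\le\lceil z'_i\rceil-1$ in a second outcome. The two sums differ by at most one, so some entry $j$ is smaller in the first outcome than in the second. On subevents of equal probability $\epsilon$, move one unit from $i$ to $j$ in the first outcome and from $j$ to $i$ in the second. Sums and means are preserved. Entry $i$ lowers $\Psi$ by at least $\epsilon$, and entry $j$ does not raise it, by convexity. The expected distance rises by at most $4\epsilon$, which contradicts minimality.

Thus $A'$ is a rounding of $z'$ with $\mathbb E\|A'-A\|_1\le11\kappa$. Summing with weights gives $\mathbb E\operatorname{Mov}(\hat k)\le11\operatorname{Mov}(k)+\frac{22}{64}\mathbb E\operatorname{Mov}(\hat k)$. ■

**Lemma 2.** *If each $\hat b(t)$ is a rounding of $b(t)$, then*
$$\mathbb E X_a(\hat b)\le4X_a(b)+2\operatorname{Var}(b)+\mathbb E\operatorname{Var}(\hat b).$$

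*Proof.* Fix an outcome and a family of disjoint windows $I=[s,t]$ with $n_a(I)>\hat b(t)$. If $n_a(I)-b(t)\ge\frac12$, then $n_a(I)-\hat b(t)\le3(n_a(I)-b(t))$. Such windows contribute at most $3X_a(b)$.

Every other window contributes exactly $1$ and has $n_a(I)-\frac12<b(t)<n_a(I)$. By the phase rule with $\theta_t=b(t)$, it contains the end $r$ of a phase. One of three cases holds.

- The sequence $\hat b$ changes within $I$. There are at most $\operatorname{Var}(\hat b)$ such windows.
- It is constant on $I$ and $\hat b(r)=\lceil b(r)\rceil$. Then $b(r)\le n_a(I)-1$, so $b$ moves by at least $\frac12$ within $I$. There are at most $2\operatorname{Var}(b)$ such windows.
- We have $\hat b(r)=\lfloor b(r)\rfloor$.

The phases are deterministic. For the phase $J$ ending at $r$, the third event has probability $\lfloor b(r)\rfloor+1-b(r)\le n_a(J)-b(r)$. These probabilities sum to at most $X_a(b)$. ■

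By (2) and Lemmas 1 and 2, we obtain online an integral budget sequence $\hat h$ with
$$\mathbb E\,\hat h(t)=h(t),\qquad\mathbb E\,\Gamma(\hat h)=O(\Gamma(h)).\tag{7}$$

### B. Filling one account

Fix an account with integral budgets $b(t)\ge0$, and drop the subscript $a$. We maintain a set $S(t)$ of elements, starting from $S(0)=\emptyset$. An *eviction* in slot $t$ is an element of $(S(t-1)\cup Q(t))\setminus S(t)$.

**Lemma 3.** *There is a randomized online rule with $f(S(t))\le b(t)$ whose expected number of evictions is at most $O(\log L)\,\Xi+L$, where $\Xi=X(b)+\operatorname{Var}(b)$.*

*Proof.* End the current phase $J$ in slot $t$ as soon as $n(J)>b(t)$. There are at most $\Xi$ completed phases. For each phase, draw an independent uniform ordering of the elements.

List the elements requested so far by the phase of their last request, latest phase first. Break ties by that phase's ordering. The *prefix* of $x$ consists of $x$ and all elements before it. Call $x$ *free* if removing it from its prefix leaves $f$ unchanged. Let $S(t)$ consist of the free elements and the first $b(t)$ non-free elements.

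Then $f(S(t))\le b(t)$. The prefix of the $j$th non-free element has $f$-value $j$. Thus a listed element is absent exactly when it is non-free and its prefix has $f$-value above $b(t)$.

The number of evictions is at most the number of *loads*, meaning elements of $(Q(t)\cup S(t))\setminus S(t-1)$. The prefix of an unrequested element can only grow, and a non-free element then stays non-free. So an unrequested element is loaded only if its old prefix had $f$-value in $(b(t-1),b(t)]$. There are at most $\operatorname{Var}(b)$ such loads. First requests cause at most $L$ more.

For the remaining loads we use two facts. First, put $\operatorname{ex}(J)=(n(J)-\min_{t\in J}b(t))^+$. Over disjoint windows, these values sum to at most $\Xi$. Second, call $x\in U$ *shared in $U$* if $f(U\setminus\{x\})<f(U)$. For $A\subseteq U$,
$$\#\{x\in U\setminus A:\ x\text{ is shared in }U\}\le2\big(f(U)-f(A)\big).\tag{8}$$
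This is clear for $f(S)=|S|$. For the other size function, removing $j$ of the $r\ge2$ pairs of one file lowers $f$ by $\min(j,r-1)\ge j/2$. Note that a non-free element is shared in every set containing its prefix.

Suppose that $x\notin S(t-1)$ is requested in slot $t$ of phase $p$, and that its previous request was in phase $q$. We cannot have $q=p$, because the phase did not end at $t-1$.

*Case $q=p-1$.* Let $J$ be the union of the two phases and let $U=Q(J)$. By (8), $x$ is among the last $2\operatorname{ex}(J)$ shared elements of $U$ that are still listed under phase $p-1$. If there are $r$ such elements, this has probability at most $2\operatorname{ex}(J)/r$, since their order is uniform. Each requested element leaves this group. Phase $p$ therefore has at most $2(1+\ln L)\operatorname{ex}(J)$ such loads in expectation. The windows $J$ split into two families of disjoint windows, so the total is $O(\log L)\,\Xi$.

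*Case $2^j\le p-q-1<2^{j+1}$.* Some phase $r$ with $q<r<p$ has its index divisible by $2^j$. Let $J_r$ consist of the phases whose indices are within $2^{j+1}$ of $r$. Then $x$ is shared in $Q(J_r)$ and is not requested in phase $r$. Each element has at most one gap between requests that contains phase $r$. Apply (8) with $A$ the set of requests of phase $r$, for which $f(A)>\min_{t\in J_r}b(t)$. At most $2\operatorname{ex}(J_r)$ loads are assigned to $r$. For fixed $j$, the windows $J_r$ split into five families of disjoint windows, which gives at most $10\,\Xi$ loads.

We use the last bound for $j\le\log_2L$. Each element has at most $\Xi/L$ gaps containing $L$ or more phases, so the longer gaps add at most $\Xi$ loads. ■

### C. Filling the caches

Run Lemma 3 on every account with the budgets $\hat h$, obtaining sets $S_C(t)$ and $S_{P^*}(t)$. The accounts act separately, so their choices must be reconciled.

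Each non-root cluster will be responsible for a set $Y_C=O_C\cup G_C$. Its *own files* $O_C$ are kept for its requests, and its *guests* $G_C$ are kept on behalf of its parent. At the root, $O_V=Y_V=[M]$ throughout. All other sets start empty, except that $G_C(0)=[M]$ when $C$ contains the server.

**Algorithm 1: Fill-Clusters.** In slot $t$, perform the following steps for each non-leaf $P$, from the root downward.

1) For each $C\prec P$, let $O_C(t)$ consist of the files $m\in O_C(t-1)\cup R_C(t)$ with $m\in S_C(t)$ and $(C,m)\in S_{P^*}(t)$.
2) Consider each $m\notin O_P(t)$ that occurs in $S_{P^*}(t)$. If every pair $(C,m)\in S_{P^*}(t)$ has $m\in O_C(t)$, delete $m$ from one of these sets $O_C(t)$.
3) Partition $Y_P(t)\setminus\bigcup_{C\prec P}O_C(t)$ into guest sets with $|G_C(t)|\le\hat h_C(t)-|O_C(t)|$. Leave continuing guests in place as far as room allows.

Node $v$ retains $Y_v(t)$.

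*Proof of Theorem 4.* **Feasibility.** A file with $r\ge1$ pairs in $S_{P^*}$ is owned by at most $r$ children. By step 2, it is owned by at most $r-1$ unless it lies in $O_P\subseteq Y_P$. With $O=\bigcup_{C\prec P}O_C$, this gives $\sum_{C\prec P}|O_C|-|O\cap Y_P|\le\hat\delta_P$. Hence
$$\sum_{C\prec P}|O_C|+|Y_P\setminus O|\le\hat\delta_P+\hat h_P=\sum_{C\prec P}\hat h_C,$$
and step 3 is possible. Thus $|Y_v|\le\hat h_v\le B_v$, which proves the occupancy claims. By induction from the leaves, every file of $Y_C$ is stored somewhere in $C$.

**Delivery.** Say that $C$ *fetches* the files in $(R_C(t)\cup Y_C(t))\setminus Y_C(t-1)$. Such a file is requested in $C$ or is a guest of $C$, so it lies in $R_P(t)\cup Y_P(t)$ for the parent $P$. It is therefore already stored in $P$ or is fetched by $P$. Working downward, send it from a node of $P$ that has it to a node of $C$. This costs at most $64w_C$, and every node obtains the files it needs.

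**Counting.** The following counts are summed over all slots:

- $F_C$, the number of files fetched by $C$;
- $E_C$, the size of $(O_C(t-1)\cup R_C(t))\setminus O_C(t)$;
- $\mu_C$, the size of $R_C(t)\setminus O_C(t-1)$;
- $\operatorname{ev}(a)$, the number of evictions of account $a$.

We have $\mu_C\le E_C+M$ and $E_V=F_V=0$.

A file rejected in step 1 is an eviction of account $C$ or $P^*$. Consider a file $m$ deleted in step 2. If $m\in O_P(t-1)\cup R_P(t)$, it is counted in $E_P$. Otherwise $m$ was not requested in $P$, so a child owned it at time $t-1$. By step 2 of that slot, some pair $(C,m)\in S_{P^*}(t-1)$ had $m\notin O_C(t-1)$. This child does not own $m$ after step 1 of slot $t$. Since a deletion occurs, $(C,m)$ must have been evicted from $S_{P^*}$. Therefore
$$\sum_{C\prec P}E_C\le E_P+2\operatorname{ev}(P^*)+\sum_{C\prec P}\operatorname{ev}(C).\tag{9}$$

A guest is newly placed only if it is new to $Y_P$, has just left $O$, or has been displaced. Displacements from $C$ number at most $\mu_C+\operatorname{Var}(\hat h_C)$. All other fetches are counted in $\mu_C$. Therefore
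$$\sum_{C\prec P}F_C\le F_P+\sum_{C\prec P}\big(E_C+2\mu_C+\operatorname{Var}(\hat h_C)\big).\tag{10}$$

Multiply (9) and (10) by $w_P/64$ and sum over $P$. The terms $E_P$ and $F_P$ are absorbed on the left, and we obtain
$$\sum_Cw_CF_C\le O\Big(\sum_aw_a\operatorname{ev}(a)+\Gamma(\hat h)\Big)+c_0.$$
Apply Lemma 3 conditionally on $\hat h$, and then use (7). ■

*Proof of Theorem 2.* Sample the clusters and apply Theorem 4 to the budgets of Theorem 3. The entropies $h(t)$ are determined by the operations of $\Pi$ up to slot $t$. ■

## V. Analytical results for online budgets

It remains to find good budgets without a coded policy to follow.

**Theorem 5.** *For fixed clusters, a deterministic online algorithm produces budgets $h$ such that, for every budget sequence $h^\circ$,*
$$\Gamma(h)+\rho(h)\le O(D\log L)\big(\Gamma(h^\circ)+\rho(h^\circ)\big)+c_0.$$

If $K=0$ there is only one budget, so assume $K\ge1$. Put $\eta=1/(8N)$.

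### A. Allocation with two-sided costs

A *hinge* is a function $\chi(k)=(n-k_u)^+$ or $\chi(k)=(k_u-n)^+$, where $n$ is an integer and $u$ is a non-root node of $\mathcal T$.

**Lemma 4.** *Suppose that finitely many hinges $\chi_{ti}$ with weights $\beta_{ti}\ge0$ are revealed in each slot $t$. A deterministic online algorithm can choose allocations $k(t)$ such that, for every sequence of allocations $k^\circ$,*
$$\operatorname{Mov}(k)+\sum_{t,i}\beta_{ti}\big(\chi_{ti}(k(t))-\eta\big)^+\le O(D)\Big(\sum_{t,i}\beta_{ti}\chi_{ti}(k^\circ(t))+\log L\cdot\operatorname{Mov}(k^\circ)\Big)+c_0.$$

We describe one step of the algorithm, bound its movement, and then prove the lemma.

**The polytope.** Give each non-root node $u$ coordinates $x_{u,1},\dots,x_{u,K}\in[0,1]$, and fix the root's coordinates at $1$. By convention, $x_{u,j}=0$ for $j>K$ and $x_{u,j}=1$ for $j\le0$. Require $x_{C,j}=0$ for $j>B_C$. For each non-leaf $u$ and each set $S$ of coordinates of its children, require
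$$\sum_{e\in S}x_e\le\sum_{j=1}^{|S|}x_{u,j},\tag{11}$$
with equality when $S$ is the full set. Call this polytope $\mathcal K$.

A point of $\mathcal K$ gives the allocation $k_u=\sum_{j=1}^Kx_{u,j}$. Conversely, an allocation has the *lift* $x_{u,j}=\min\{1,(k_u-j+1)^+\}$. The lift lies in $\mathcal K$ because the right side of (11) is then $\min(|S|,k_u)$. Call $x$ *sorted* if every $x_{u,j}$ is nonincreasing in $j$. Lifts are sorted.

Replace the two kinds of hinge by the affine costs
$$c(x)=\sum_{j\le n}(1-x_{u,j})\qquad\text{and}\qquad c(x)=\sum_{j>n}x_{u,j},$$
respectively. Each is at least its hinge, with equality on lifts. In both cases the vector $s=-\nabla c$ is nonincreasing in $j$ at every node.

**One step.** Let $\varepsilon=\eta/K$ and
$$\psi(z)=(z+\varepsilon)\ln(z+\varepsilon)+(1-z+\varepsilon)\ln(1-z+\varepsilon).$$
On $[0,1]$ we have $|\psi'|=O(\log L)$. The function
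$$g(z):=\frac1{\psi''(z)}=\frac{(z+\varepsilon)(1-z+\varepsilon)}{1+2\varepsilon}$$
is concave and at most $\min(z,1-z)+\varepsilon$. For a coordinate $e=(u,j)$, put $w_e=w_u$. Let $\mathcal D$ be the Bregman divergence of $\sum_ew_e\psi(x_e)$. From a sorted point $x^0\in\mathcal K$, define
$$x(\theta)=\arg\min_{x\in\mathcal K}\ \big\{\mathcal D(x\|x^0)+\theta c(x)\big\}.\tag{12}$$
A *step of weight $\beta$* raises $\theta$ from $0$ until $\theta=\beta$ or $c(x(\theta))\le\eta$. Call the stopping value $\theta^*$.

By strong convexity, $x(\theta)$ is unique and Lipschitz in $\theta$. It is also sorted. Indeed, sorting the coordinates at each node preserves feasibility. By the rearrangement inequality it does not raise the objective, since $w_u\psi'(x^0_{u,j})+\theta s_{u,j}$ is nonincreasing in $j$.

The optimal value of (12) is concave in $\theta$ and has derivative $c(x(\theta))$, which is therefore nonincreasing. The first-order optimality condition then gives, for every $y\in\mathcal K$,
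$$\int_0^{\theta^*}c(x(\theta))\,d\theta=\mathcal D(x(\theta^*)\|x^0)+\theta^*c(x(\theta^*))\le\beta c(y)+\mathcal D(y\|x^0)-\mathcal D(y\|x(\theta^*)).\tag{13}$$

### B. Bounding the movement

**Lemma 5.** *For almost every $\theta<\theta^*$, we have $\sum_ew_e|\dot x_e|\le14D\,c(x(\theta))$.*

*Proof.* We show that the velocities are currents in an electrical network whose total conductance, after scaling by the weights, can only decrease upward. Call a coordinate *interior* if its value lies in $(0,1)$.

**Multipliers.** Let $\lambda_{u,S}$ be Lagrange multipliers for (11) at $x=x(\theta)$. They vanish unless $S$ is tight, and they are nonnegative unless $S$ is the full set. An interior coordinate $e=(u,j)$, where $u$ has parent $u'$, satisfies
$$w_u\big(\psi'(x_e)-\psi'(x^0_e)\big)=\theta s_e+\sum_{S:|S|\ge j}\lambda_{u,S}-\sum_{S\ni e}\lambda_{u',S}.\tag{14}$$

Let $S$ be tight at $u$, with $|S|=r$, $e\in S$ and $e'\notin S$. The constraints for $S\setminus\{e\}$ and $S\cup\{e'\}$, together with sortedness, give
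$$x_e\ge x_{u,r}\ge x_{u,r+1}\ge x_{e'}.\tag{15}$$

We claim that a set with nonzero multiplier never separates two equal interior values. We use induction from the root. If such a set $S$ at $u$ did so, then (15) would make $x_{u,r}=x_{u,r+1}$ interior, so $u$ is not the root. By induction, the last sum in (14) is the same for these two coordinates. Subtracting their equations gives
$$w_u\big(\psi'(x^0_{u,r+1})-\psi'(x^0_{u,r})\big)=\theta(s_{u,r}-s_{u,r+1})+\sum_{|S'|=r}\lambda_{u,S'}.$$
The left side is nonpositive and the right side is positive. This proves the claim.

**Blocks.** By (15), the tight sets at $u$ that separate no equal values form a chain $\emptyset=S_0\subset S_1\subset\cdots$, ending with the full set. Each consecutive pair defines a *block* of $u$. Its *lower members* are the coordinates in $S_i\setminus S_{i-1}$. Its *upper members* are the $(u,j)$ with $|S_{i-1}|<j\le|S_i|$.

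The two groups have equal sums, and by (11) the upper values majorize the lower values. The function $g$ stays concave if we reset it to zero at $0$ and $1$. Thus, writing $g_e=g(x_e)$, every block satisfies
$$\sum_{e\text{ upper, interior}}g_e\le\sum_{e\text{ lower, interior}}g_e.\tag{16}$$

Each constraint with nonzero multiplier involves either all or none of the interior members of a block. This is clear for sets in the chain. Any other such set separates two ones or two zeros. By (15), in the first case its constraint involves no interior coordinate. In the second case it involves all interior coordinates of $u$ and of its children.

For an interior coordinate $e$, let $e^+$ be the block in which it is a lower member, and $e^-$ the block in which it is an upper member. If $e$ belongs to a leaf, let $e^-$ be a ground vertex with potential zero. By the preceding paragraph, (14) takes the form
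$$w_e\big(\psi'(x_e)-\psi'(x^0_e)\big)=\theta s_e+\pi(e^-)-\pi(e^+)$$
for some potentials $\pi$ on the blocks.

**Velocities.** The *type* of $\theta$ records the blocks and the coordinates equal to $0$ or to $1$. There are finitely many types. So almost every $\theta$ is a point of differentiability and a limit of other parameters of the same type.

Take difference quotients along those parameters. Non-interior coordinates have velocity zero. In each block, the upper and lower velocities have equal sums. Vectors of potential differences form a closed subspace, so there are potentials $p$, zero at the ground, with
$$\dot x_e=\gamma_e\big(s_e+p(e^-)-p(e^+)\big),\qquad\gamma_e=g_e/w_e.\tag{17}$$
From now on, all sums run over interior coordinates.

**The estimate.** Regard $e$ as an edge joining $e^-$ and $e^+$. For an edge $e$ at a block $\mathsf b$, let $\mathsf b_e$ be its other end. Substituting (17) into the balance of velocities at $\mathsf b$ gives
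$$\sum_{e\text{ at }\mathsf b}\gamma_e\big(p(\mathsf b)-p(\mathsf b_e)\big)=\sum_{e:\,e^+=\mathsf b}\gamma_es_e-\sum_{e:\,e^-=\mathsf b}\gamma_es_e.$$
Multiplying by the sign of $p(\mathsf b)$, we obtain
$$\sum_{e\text{ at }\mathsf b}\gamma_e\big(|p(\mathsf b)|-|p(\mathsf b_e)|\big)\le\sum_{e\text{ at }\mathsf b}\gamma_e|s_e|.\tag{18}$$

Let $A_\ell^\pm$ be the sum of $g_e|p(e^\pm)|$ over the coordinates at level $\ell$. Sum (18) over the blocks of all nodes above level $\ell$. The edges between these blocks cancel on the left, leaving
$$A_\ell^+-A_\ell^-\le2\sum_{e\text{ at level }\ge\ell}\frac{64^\ell}{w_e}\,g_e|s_e|.$$
We have $A_0^-=0$, and (16) gives $A_{\ell+1}^-\le A_\ell^+$. Put $G=\sum_eg_e|s_e|$. Summing a geometric series shows that $A_\ell^\pm\le3G$ for all $\ell$. By (17),
$$\sum_ew_e|\dot x_e|\le G+\sum_{\ell<D}(A_\ell^++A_\ell^-)\le7DG.$$
Finally, $G\le c(x)+K\varepsilon\le2c(x)$, because $c(x)>\eta$ before the step stops. ■

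*Proof of Lemma 4.* Start at the lift of any allocation. In slot $t$, perform $r_t=\lceil1+\sum_i\beta_{ti}\rceil$ rounds. In each round, take one step of weight $\beta_{ti}/r_t$ for each hinge. Among the allocations reached at the ends of these rounds, output one that minimizes $\sum_i\beta_{ti}(\chi_{ti}-\eta)^+$. The internal state continues from the last round.

Let $\Theta$ be the sum of the integrals in (13) over all steps. During slot $t$, take $y$ to be the lift of $k^\circ(t)$. Lifts preserve weighted $\ell_1$ distances, and $\mathcal D(y\|x)$ is $O(\log L)$-Lipschitz in $y$ for this norm. Summing (13) therefore gives
$$\Theta\le\sum_{t,i}\beta_{ti}\chi_{ti}(k^\circ(t))+O(\log L)\operatorname{Mov}(k^\circ)+c_0.$$
By Lemma 5, the total movement of the internal state is at most $14D\Theta$. The same bound holds for $\operatorname{Mov}(k)$.

Immediately after a step of weight $\beta$, the quantity $\beta(\chi-\eta)^+$ is at most that step's integral. The weights in a round sum to at most $1$. So evaluating all its hinges at the end of the round adds at most the movement during the round. The output is no worse than the average over the rounds. Hence the hinge term in the lemma is at most $(1+14D)\Theta$. ■

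### C. From requests to budgets

We first remove the tolerance $\eta$. Define
$$\sigma(z)=\lfloor z\rfloor+\big(2(z-\lfloor z\rfloor)-1\big)^+.$$
This function is nondecreasing and $2$-Lipschitz, and it equals $n$ on $[n,n+\frac12]$ for each integer $n$. It is superadditive, as one checks according to whether the two fractional parts sum to less than $1$.

Given an allocation $k$, let $k'_u$ be $k_u$ plus $\eta$ times the number of leaves in the subtree of $u$. Then $k'$ is additive and $k_u+\eta\le k'_u\le k_u+\frac14$. Set
$$h_C=B_C-\sigma(k'_C).\tag{19}$$
We have $h_V=M$ and $0\le h_C\le B_C$. If $P$ has one child, then $\delta_P=0$. Otherwise $\delta_P\ge\sigma(k'_{P^*})\ge0$ by superadditivity. So $h$ is a budget. For every integer $n$,
$$(n-\sigma(k'_u))^+\le2(n-k_u-\eta)^+,\qquad(\sigma(k'_u)-n)^+\le2(k_u-n-\eta)^+.\tag{20}$$

Under the correspondence of Section II-C, the costs $(n-h_C)^+$, $(n-\delta_P)^+$ and $h_v$ are hinges of the allocation. By (20), the value of each such cost at the budget (19) is at most $2(\chi(k)-\eta)^+$, where $\chi$ is the corresponding hinge.

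**Algorithm 2: Online-Budgets.** For each account $a$ and each threshold $\tau\in\{0,\frac12,1,2,4,\dots\}$ with $\tau\le L$, maintain a current phase. In slot $t$, perform the following steps.

1) Extend every current phase to include $t$.
2) If the phase $J$ of $(a,\tau)$ has $n_a(J)>b_a(t-1)+\tau$, end it and issue the cost $w_a(n_a(J)-b_a)^+$.
3) Issue the cost $\alpha_vh_v$ for every node $v$.
4) Give the issued hinges to the algorithm of Lemma 4, and obtain $h(t)$ from (19).

*Proof of Theorem 5.* The phases of each pair $(a,\tau)$ are disjoint windows. So the issued costs, evaluated at $h^\circ$, total at most $O(\log L)\Gamma(h^\circ)+\rho(h^\circ)$. Lemma 4, together with (2), (6) and (20), gives
$$\sum_aw_a\operatorname{Var}(b_a)+(\text{issued costs at }h)\le O(D\log L)\big(\Gamma(h^\circ)+\rho(h^\circ)\big)+c_0.\tag{21}$$
The issued costs include $\rho(h)$. It remains to bound each $X_a(b_a)$.

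Fix an account, drop its subscript, and consider a window $I=[s,t]$. Let $\nu_I=\sum_{r\in I}|b(r)-b(r-1)|$. Let $\kappa_I$ be the sum of $(n(J)-b(r))^+$ over all phases $J$ of this account that end in a slot $r\in I$. Put
$$\xi=n(I)-\max_{s-1\le r\le t}b(r),$$
so that $n(I)-b(t)\le\xi+\nu_I$.

If $\xi>\frac12$, choose a threshold with $\xi/2\le\tau<\xi$. By the phase rule, one of its phases ends in $I$. Hence $\kappa_I\ge\tau-\nu_I$, and so $\xi\le2\kappa_I+2\nu_I$.

If $0<\xi\le\frac12$, a phase $J$ of threshold $0$ ends at some $r\in I$. If $n(J)\ge n(I)$, then $\kappa_I\ge\xi$. Otherwise $b(r-1)<n(J)\le n(I)-1$, and so $\nu_I\ge1-\xi\ge\xi$.

In all cases, including $\xi\le0$,
$$(n(I)-b(t))^+\le2\kappa_I+3\nu_I.$$
Summing over disjoint windows and over accounts, $\sum_aw_aX_a(b_a)$ is at most three times the left side of (21). ■

*Proof of Theorem 1.* Sample the clusters, run Algorithm 2, and realize its budgets $h$ by Theorem 4. Let $h^\circ$ be the entropy budgets of $\Pi$. Given the clusters, Theorems 4 and 5 bound the expected total cost by
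$$O(\log L)\,\Gamma(h)+\rho(h)+c_0\le O(D\log^2L)\big(\Gamma(h^\circ)+\rho(h^\circ)\big)+c_0.$$
By Theorem 3, $\rho(h^\circ)$ is at most the storage cost of $\Pi$. The same theorem bounds $\mathbb E\,\Gamma(h^\circ)$ by $O(\log N)$ times the download cost of $\Pi$, plus $c_0$. Since $D=O(\log(2\Delta))$, the result follows. ■

## VI. Conclusion

We studied retention aware caching of equal-sized, read-only files in undirected networks with finite caches. Up to an additive term, perfect prediction and arbitrary coding together save only a factor polylogarithmic in $N$, $M$ and $\Delta$ over an online whole-file policy with the same capacities. The proof shows that one number per cluster and slot captures the cost of any policy, coded or not, to within logarithmic factors.

We do not know the optimal power of the logarithm, or whether the dependence on $\Delta$ is necessary. Efficient distributed implementations remain open. So do extensions to files that are updated and to flash memories that charge a fixed cost for each write.
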